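# Fuzzy Differences-in-Differences with Many Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fuzzy difference-in-differences designs, estimators robust to heterogeneous effects use as controls the groups whose treatment rate is stable. In survey data, each rate is estimated from few observations, so the stable groups are unknown. I characterize when the sign of the effect can still be inferred at the parametric rate, as the number of groups grows and their size stays fixed. If treatment rates move in only one direction, it cannot, however many groups are stable. If they rise in some groups and fall in others, it can, once cells exceed a finite size. A jackknife estimator that classifies no group is then asymptotically normal around a convex combination of local average treatment effects. I derive the power envelope of all tests that are valid under unrestricted heterogeneity, and I construct a test that attains it. Stable groups that are not known in advance can only lower this envelope.

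## 1 Introduction

Many difference-in-differences (DID) studies are fuzzy: the share of treated units changes by different amounts in different groups. De Chaisemartin and D'Haultfœuille (2015), hereafter DH, show that the usual Wald-DID ratio may then be negative although the treatment benefits everyone. Their remedy is to take as controls the groups whose treatment rate is stable. This identifies the local average treatment effect (LATE) of the units that switch treatment, without restricting how effects vary across groups.

Often, however, nobody knows which groups are stable. In the data of Duflo (2001), DH have 284 districts and about 54 observations per district and cohort. They select controls with a chi-squared test, call the resulting analysis tentative, and leave the consequences of this first step as an open problem. With a fixed number of large groups, classification errors vanish (see the supplement to their published article). With many small groups they do not. Groups whose treatment rate increased slightly end up among the controls, and the negative weights return.

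This paper addresses that problem when the number of groups $J$ grows and each group contributes a fixed number $m$ of observations per period. I obtain three results.

First, stable groups cannot serve as controls when they have to be estimated. If no group's treatment rate falls, a model where all LATEs are positive and a model where all are negative can generate exactly the same data. This can happen even if the researcher knows that 99% of the groups are stable.

Second, stable groups are not needed if treatment rates rise in some groups and fall in others. I propose a "balanced Wald" estimand that puts a nonnegative weight on the LATE of every group. It is estimated at the rate $\sqrt J$ by a linear instrumental variable (IV) regression in which the time trend is itself instrumented. The researcher never has to learn in which direction any particular group moved, and three observations per cell can suffice.

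Third, nothing improves on this construction. The main result, Theorem 4.2, gives the asymptotic power envelope of all tests of the sign of the effect that are valid under unrestricted heterogeneity. The bound covers tests based on pre-testing, sample splitting, shrinkage or deconvolution. It equals the power of the best balanced Wald statistic, and I construct a uniformly valid test that attains it. When no balanced weights exist, no valid test has local power above its level. The key step shows that every statistic whose mean is locally nonpositive under the null is a balanced Wald statistic. Nonnegative weights thus emerge from the requirement of valid inference.

All three results have a version for the assumptions behind DH's Wald-DID estimand and one for those behind their time-corrected (Wald-TC) estimand, which lets effects vary over time. In the second version, the rising and falling groups must also overlap in their initial treatment rates.

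Overall, a researcher who cannot name her control groups in advance should look for groups where the treatment declined. If there are none, her conclusions about small effects require further assumptions, whatever her estimator.

The closest earlier result is Theorem 2.1 of DH, which shows that a control group *known* to have a declining treatment rate yields a convex combination of LATEs. Hull (2018) also compares units that move in opposite directions. Later heterogeneity-robust estimators rely on stayers or near-stayers and treat each group's treatment as observed (de Chaisemartin and D'Haultfœuille, 2020; de Chaisemartin et al., 2024, 2026; see also Graham and Powell, 2012). With observed treatments, Arkhangelsky and Imbens (2022) choose weights under sign constraints, and Goldsmith-Pinkham et al. (2024) choose the weighted effect that is easiest to estimate. Hudson et al. (2017), Miyaji (2024) and Picchetti (2026) study fuzzy designs under assumptions on an observed policy assignment.

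The leave-one-out device comes from the literature on grouped data and many instruments (Deaton, 1985; Angrist et al., 1999; Devereux, 2007; Kolesár, 2013). On its own, it removes the bias due to sampling error but leaves the negative weights. D'Haultfœuille and Rathelot (2017) exploit the fact that small cells reveal only finitely many moments. The proof of the envelope uses tangent cones (van der Vaart, 1998, Chapter 25; Rieder, 2000), and can be seen as an inequality version of functional differencing (Bonhomme, 2012). To my knowledge, the estimand, the condition for its existence and the envelope are new.

Section 2 studies identification with a binary treatment and two periods. Section 3 gives extensions, Section 4 covers estimation and inference, and Section 5 works through an example. Section 6 concludes. Proofs are in the appendix.

## 2 Identification

### 2.1 Framework

A unit has potential outcomes $Y(0),Y(1)\in[0,1]$, and treatment status $D(t)\in\{0,1\}$ in period $t\in\{0,1\}$. For a unit sampled in period $t$, we observe $D=D(t)$ and $Y=Y(D)$. The *type* $\Gamma$ of a group is the distribution of the unit-level variables in each of the two periods. Let $\mathbb E_t$ denote the mean in the group's period-$t$ population, which is a function of $\Gamma$. A *model* is a distribution of $\Gamma$, and $E$ denotes expectation over types and samples.

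**Assumption 1** (Treatment participation). In each group, $D(t)=1\{V\ge v_t\}$ for some group-specific thresholds $v_0,v_1$, and $V$ has the same distribution in both periods.

This is DH's participation equation. For each group, let
$$p_t=\mathbb E_t(D),\qquad p=(p_0,p_1),\qquad \pi=p_1-p_0,\qquad \rho=\mathbb E_1(Y)-\mathbb E_0(Y).$$
Let $\Delta=\mathbb E_1(Y(1)-Y(0)\mid D(0)\ne D(1))$ be the LATE of the group's switchers, with $\Delta=0$ if $\pi=0$. Let $\tau=\mathbb E_1(Y(D(0)))-\mathbb E_0(Y(D(0)))$ be the change in its mean outcome had nobody switched. Under Assumption 1,
$$\rho=\tau+\pi\Delta. \tag{1}$$

I treat two versions of the model at once. In the *DID version*, $k=1$ and $x(u)=1$. In the *TC version*, $k=2$ and $x(u)=(1-u,u)'$. I write $x$ for $x(p_0)$.

**Assumption 2** (Common trends). $E(\tau\mid p)=x'\delta$ for some $\delta\in[-1,1]^k$.

The common trends and stable effect assumptions behind DH's Wald-DID imply that $\tau=\delta$ in every group. The conditional common trends assumption behind their Wald-TC implies that $\tau=(1-p_0)\delta_0+p_0\delta_1$. Assumption 2 is weaker, because it allows for the group-level shocks that motivate clustering. The dependence between $\Delta$ and $p$ is unrestricted.

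**Assumption 3** (Sampling). The types of the $J$ groups are i.i.d. Given the types, $m\ge3$ units are drawn independently from each group in each period.

I call the distribution of $p$ the *design*. A design is *nondegenerate* if no nonzero polynomial in $p$ vanishes almost surely. This holds as soon as the design has an absolutely continuous component, so it is compatible with any share of stable groups below one.

### 2.2 Stable groups that have to be estimated

Suppose that one part of the sample is used to weight the groups according to their observed treatments, and another part to measure changes in outcomes. If a group's expected weight is $w(p)$, its LATE is weighted by $w(p)\pi$. Using stable groups as controls means that $w<0$ at points where $\pi=0$. But with $m$ observations per cell, $w$ is continuous. It is therefore also negative for groups with a small positive $\pi$. The next theorem shows that no other method avoids this problem.

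**Theorem 2.1.** *Suppose that Assumption 3 holds, and let $\mu$ be a nondegenerate design under which $\pi\ge0$. In each case below, there are $\theta>0$ and two models that satisfy Assumption 1 and both versions of Assumption 2, and that generate the same distribution of the data.*

1. *The first model has design $\mu$, and $\Delta=\theta$ in all groups with switchers. In the second, $\Delta\le-\theta$ in all groups. In both, $\tau$ is the same in all groups.*
2. *If the support of $\mu$ is the triangle $\{0\le p_0\le p_1\le1\}$, there is also a pair of models that both have design $\mu$. In all groups with switchers, $\Delta\ge\theta$ in the first and $\Delta\le-\theta$ in the second.*

The models in the first point also satisfy DH's changes-in-changes assumptions. The second point shows that knowing the design, and hence the share of stable groups, does not help once there are group-level shocks. The constant $\theta$ depends on $m$ and $\mu$, and it may be small. Bounds can thus still reveal the sign of a large effect, but the ambiguity does not disappear as $J$ grows.

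### 2.3 The balanced Wald estimand

The discussion above suggests weights that always have the sign of $\pi$. Let $\mathcal Q_m$ be the set of polynomials $q(p_0,p_1)$ that have degree at most $m-2$ in each variable and are nonnegative on $[0,1]^2$. I use the weights $w=\pi q$.

These weights can be estimated without bias, leaving out one observation in each cell. Let $(Y_{ti},D_{ti})_{i\le m}$ be a group's period-$t$ sample, and let $S_t^{-i}=\sum_{i'\ne i}D_{ti'}$. Writing $\pi q=\sum_{a,b\le m-1}c_{ab}\,p_0^ap_1^b$, define
$$Z_{ij}(q)=\sum_{a,b}c_{ab}\binom{S_0^{-i}}{a}\binom{S_1^{-j}}{b}\Big/\left[\binom{m-1}{a}\binom{m-1}{b}\right].$$
Then define, for each group,
$$A(q)=\frac1{m^2}\sum_{i,j}Z_{ij}(q)(Y_{1j}-Y_{0i}),\qquad B(q)=\frac1{m^2}\sum_{i,j}Z_{ij}(q)(D_{1j}-D_{0i}),$$
$$C(q)=\frac1{m^2}\sum_{i,j}Z_{ij}(q)\,x(D_{0i}).$$
These statistics are linear in $q$. Given $\Gamma$, $Z_{ij}(q)$ has mean $\pi q$ and is independent of the two observations left out. Hence
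$$E(A(q)\mid\Gamma)=\pi q\rho,\qquad E(B(q)\mid\Gamma)=\pi^2q,\qquad E(C(q)\mid\Gamma)=\pi qx. \tag{2}$$

I say that $q\in\mathcal Q_m$ is *balanced* if $E(C(q))=0$. This condition involves only the distribution of observed treatments. The balanced Wald estimand is $W(q)=E(A(q))/E(B(q))$.

**Theorem 2.2.** *If Assumptions 1–3 hold, $q$ is balanced and $E(B(q))>0$, then*
$$W(q)=\frac{E(\pi^2q\,\Delta)}{E(\pi^2q)}.$$

Thus $W(q)$ is the average effect among switchers, each weighted by the value of $|\pi|q\ge0$ in her group.

In the DID version, a special case can be described without polynomials. Split each cell into three parts. Use the treatments in the first part to label the group "+" or "−", by any rule. Use the second part to estimate $\pi$. On the third part, compute the Wald-DID comparing the two labels, weighting each group by its estimate of $\pi$.

Let $q_\pm(p)$ be the probabilities of the two labels. If $E(\pi q_+)>0>E(\pi q_-)$, this procedure estimates $W(q)$ for the balanced polynomial
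$$q=\frac{q_+}{E(\pi q_+)}+\frac{q_-}{|E(\pi q_-)|}.$$
A rising group that is wrongly labelled "−" enters the control mean with a negative expected weight. Its LATE therefore enters the difference with a positive sign. The labels only need to be right on average.

### 2.4 When do balanced weights exist?

I consider two conditions on the design.

**Assumption 4** (Opposite movements). $P(\pi\,x'\beta<0)>0$ for every nonzero $\beta\in\mathbb R^k$.

**Assumption 5** (Opposite movements are detectable with $m$ observations). $\{E(C(q)):q\in\mathcal Q_m\}=\mathbb R^k$.

In the DID version, Assumption 4 says that the treatment rate rises in a positive share of groups and falls in a positive share. In the TC version, it also requires that no threshold on $p_0$ separate the rising groups from the falling ones. Assumption 5 can be checked in the data. In the DID version, it says that the average first stage is positive under one nonnegative weighting of the groups and negative under another.

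**Theorem 2.3.**

1. *Under Assumption 5, there is a balanced $q\ge1$, and $E(B(q))>0$.*
2. *If Assumption 4 holds, Assumption 5 holds for all large $m$. If Assumption 4 fails and the design is nondegenerate, $q=0$ is the only balanced polynomial, for every $m$.*
3. *If the design is nondegenerate and $\mathcal Q_m$ contains a nonzero balanced polynomial, Assumption 5 holds with $m+k$ observations per cell.*
4. *In the DID version, suppose that $P(\pi\ge\epsilon)\ge\eta$ and $P(\pi\le-\epsilon)\ge\eta$, with $\epsilon,\eta>0$. Then Assumption 5 holds if $m>l$ for some odd integer $l>\operatorname{arsinh}(\eta^{-1/2})/\operatorname{arsinh}(\epsilon^{1/2})$.*

By the first point, all switchers can receive a strictly positive weight. To illustrate the last point, suppose that the treatment rate rises by at least five percentage points in 10% of the groups, and falls by at least as much in another 10%. Then $m=10$ suffices, although the standard error of a group's estimated change can be 22 points. This concerns identification only. Section 4 determines the attainable precision, which may be low when cells are that small.

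## 3 Extensions

### 3.1 The LATE of all switchers

With multiple groups, DH target $\Delta^*=E(|\pi|\Delta)/E|\pi|$. Balanced Wald estimands can approximate this parameter without ever using a negative weight.

**Theorem 3.1.** *In the DID version, suppose that Assumptions 1–3 hold, and that $P(0<\pi<\eta)>0$ and $P(-\eta<\pi<0)>0$ for all $\eta>0$. Then for every $\epsilon>0$ and all large $m$, there is a balanced $q\in\mathcal Q_m$, depending only on $\epsilon$ and the design, such that $|W(q)-\Delta^*|\le\epsilon$.*

When most groups rise, the groups with small declines take over the role that stable groups have in DH.

### 3.2 Other extensions

Theorem 2.2, and Theorem 4.1 below, use only Equations (1) and (2), Assumption 2, and i.i.d. groups with finite second moments. They therefore carry over to unbounded outcomes and to the following cases.

**Ordered treatments.** Let $p_t$ be the distribution of the treatment, and $\pi$ the change in its mean. If all switchers of a given group move in the same direction, (1) holds with $\Delta$ equal to the average causal response of Angrist and Imbens (1995). In the TC version, $x(D)$ is the vector of treatment dummies. $Z_{ij}(q)$ is again the leave-one-out U-statistic that estimates $\pi q$.

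**Unequal cells and covariates.** The polynomial $q$ may depend on a group's cell sizes and covariates, and $x$ may include the covariates. Assumption 2 must then hold conditional on these variables.

**Several periods.** The estimand can be computed for any two dates between which treatment rates move in opposite directions.

## 4 Estimation and inference

### 4.1 The balanced Wald estimator

Let $q_0,\dots,q_k\in\mathcal Q_m$ be such that zero is interior to the convex hull of the vectors $E(C(q_j))$. Such polynomials exist under Assumption 5. There are then unique weights $\omega_j>0$ summing to one such that $q=\sum_j\omega_jq_j$ is balanced. With bars denoting averages over groups, let $(\widehat W,\widehat\gamma)$ solve
$$\bar A(q_j)-\widehat W\,\bar B(q_j)-\widehat\gamma'\bar C(q_j)=0,\qquad j=0,\dots,k.$$
This is a just-identified IV regression of $Y_{1j}-Y_{0i}$ on $D_{1j}-D_{0i}$ and $x(D_{0i})$, with instruments $Z_{ij}(q_0),\dots,Z_{ij}(q_k)$. Unlike in the usual regression, the trend terms are not among the instruments.

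**Theorem 4.1.** *Under Assumptions 1–3, $\widehat\gamma$ converges in probability to some $\gamma$, and*
$$\sqrt J\,(\widehat W-W(q))\to_d\mathcal N\left(0,\ \frac{E\left[(A(q)-W(q)B(q)-\gamma'C(q))^2\right]}{E(B(q))^2}\right).$$
*The IV variance estimator clustered by group is consistent.*

With heterogeneous effects, $\gamma$ generally differs from $\delta$. The estimator eliminates the trend without identifying it.

### 4.2 The power envelope

Let $\mathcal H_0$ be the set of all models that satisfy Assumptions 1–2 and in which $\Delta\le0$ almost surely. Fix $\alpha\in(0,1/2]$, and let $z=\Phi^{-1}(1-\alpha)$. A sequence of tests $\varphi_J$ is *valid* if
$$\limsup_{J\to\infty}\ \sup_{P\in\mathcal H_0}E_P(\varphi_J)\le\alpha.$$
This is the no-sign-reversal property, stated for tests. It does not commit the researcher to any estimand or to any form of estimator.

I evaluate power near a benchmark model $P^*$ in which the treatment has no effect. Fix $M>1$ and a probability measure $\lambda$ on $[0,1]$ that is not a point mass. Let $\mathcal F$ be the set of densities with respect to $\lambda$ that take values in $[1/M,M]$, with the $L^2(\lambda)$ distance. Their means form an interval of length $R>0$. For a group, let $f=(f_{dt})_{d,t\in\{0,1\}}$ collect the densities of $Y$ given $D=d$ in period $t$.

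**Assumption 6** (Benchmark model). Under $P^*$:

1. Assumptions 1–2 hold with $\delta\in(-R,R)^k$, and $\Delta=0$.
2. The design is nondegenerate.
3. The support of $f$ given $p$ is almost surely $\mathcal F^4$, and $\Omega(p)=\operatorname{Var}(\rho\mid p)$ is bounded away from zero.

The outcome may be discrete or continuous. The third condition says that groups are subject to shocks, and that their outcome distributions obey no exact restriction. It holds for instance if the four densities are i.i.d. with support $\mathcal F$ and are independent of $p$.

A *local alternative of size* $h>0$ is a sequence of models $P_J$ that satisfy Assumptions 1–2 and two further conditions. First, $\Delta=h/\sqrt J$ in all groups with switchers. Second, a group's sample has density $1+a_J/\sqrt J$ with respect to its law under $P^*$, where $a_J$ is uniformly bounded and converges in $L^2(P^*)$. The appendix shows that such sequences exist.

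Let $\psi_q=A(q)-\delta'C(q)$. With expectations taken under $P^*$, let
$$I_m=\max\left\{\frac{E(B(q))^2}{E(\psi_q^2)}:\ q\in\mathcal Q_m\text{ balanced},\ q\ne0\right\},$$
and let $I_m=0$ if there is no such $q$. The ratio in this definition is the inverse of the variance in Theorem 4.1.

I now define a test $\varphi_J^*$. Give polynomials the Euclidean norm of their coefficients, and linear maps the associated operator norm. Set aside $\lfloor\sqrt J\rfloor$ groups as a pilot sample. Tildes denote averages over the pilot, and bars now denote averages over the other $n$ groups. Let $\tilde\sigma(q,\gamma)^2$ and $\bar\sigma(q,\gamma)^2$ be the two averages of $(A(q)-\gamma'C(q))^2$. Let $\kappa=J^{-1/5}$.

1. Let $\tilde\delta$ minimize $\|\tilde A-\gamma'\tilde C\|$ over $\gamma\in[-1,1]^k$.
2. Let $\tilde q$ maximize $\tilde B(q)/\tilde\sigma(q,\tilde\delta)$ over the $q\in\mathcal Q_m$ with $\|q\|=1$ and $\tilde C(q)=0$. If there is no maximizer, let $\tilde q=1$.
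3. Reject if, for every $\gamma\in[-1,1]^k$, some $q\in\mathcal Q_m$ with $\|q-\tilde q\|\le\kappa$ satisfies
$$\sqrt n\,\big(\bar A(q)-\gamma'\bar C(q)\big)>z\,\bar\sigma(\tilde q,\gamma)+\sqrt\kappa. \tag{3}$$

The last step applies the intersection-union principle (Berger, 1982) to the unknown trend.

**Theorem 4.2.** *Suppose that Assumptions 3 and 6 hold, and let $(P_J)$ be a local alternative of size $h$.*

1. *Every valid sequence of tests satisfies*
$$\limsup_{J\to\infty}E_{P_J}(\varphi_J)\le\Phi\big(h\sqrt{I_m}-z\big).$$
2. *The sequence $\varphi^*_J$ is valid. If $P^*$ satisfies Assumption 5, then $E_{P_J}(\varphi_J^*)\to\Phi(h\sqrt{I_m}-z)$.*
3. *If $P^*$ violates Assumption 4, then for every $m$, no valid test has limiting power above $\alpha$. If $P^*$ satisfies Assumption 4, then for all large $m$ the bound exceeds $\alpha$ and is attained.*

Together, Theorems 2.3 and 4.2 give a threshold for the cell size. Let $m^*\le\infty$ be the smallest $m$ for which a nonzero balanced polynomial exists. It depends only on the design, and it is finite exactly when Assumption 4 holds. If $m<m^*$, no valid test detects effects of order $1/\sqrt J$. If $m\ge m^*+k$, $\varphi_J^*$ detects them with the highest possible power. For the one or two values in between, the bound holds, but I prove that it is attained only under Assumption 5.

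The theorem also shows what unlabelled stable groups contribute. They add nothing to $E(B(q))$ or $E(C(q))$, and they add noise to $\psi_q$. If their share is $s$, then $I_m\le(1-s)I_m'$, where $I'_m$ is the information in the population of the other groups. Adding them to a sample can only reduce the total information $JI_m$.

Finally, the validity of $\varphi_J^*$ requires no condition on the design. The test controls size when opposite movements are weak or absent, so no pre-test of Assumption 5 is needed. Replacing $A$ by $\pm(A-\theta B)$ gives valid tests of $\Delta\le\theta$ and of $\Delta\ge\theta$, with the same proof.

### 4.3 Large cells

When cells are large, the efficient weights take a simple form. Let $u_+=\max(u,0)$ and $\operatorname{sgn}(0)=0$.

**Theorem 4.3.** *If $P^*$ satisfies Assumptions 4 and 6, then $I_m\le I_\infty$ for all $m$ and $I_m\to I_\infty$, where*
$$I_\infty=\min_{\beta\in\mathbb R^k}E\left[\frac{(|\pi|-\operatorname{sgn}(\pi)\,x'\beta)_+^2}{\Omega(p)}\right].$$

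Let $\beta^*$ be a minimizer. The weight that attains $I_\infty$ equals $(\pi-x'\beta^*)/\Omega(p)$ when $\pi(\pi-x'\beta^*)>0$, and zero otherwise. By the first-order condition, $\beta^*$ is the weighted regression coefficient of $\pi$ on $x$ among the groups retained. The efficient estimand is therefore the coefficient of $\pi$ in a weighted regression of $\rho$ on $\pi$ and $x$ among those groups. In the DID version, this is a two-way fixed effects regression that drops the stable groups and the groups that would be weighted negatively.

## 5 An example

Consider the DID version with $m=3$ and four kinds of groups:

- half have $p=(0.1,0.9)$, a large rise;
- 20% have $p=(0.4,0.6)$, a small rise;
- 20% are stable at $p=(0.5,0.5)$;
- 10% have $p=(0.7,0.3)$, a fall.

Then $E(\pi)=0.4$ and $E(\pi p_0(1-p_1))=-0.0092$, so $q=p_0(1-p_1)+0.023$ is balanced.

Table 1 compares $W(q)$ with two alternatives. The first is the two-way fixed effects regression on the true treatment rates. The second is DH's multiple-group Wald-DID, with groups classified as rising, stable or falling from one held-out observation per cell. Neither uses an observation twice, yet both weight the small rises negatively. The last column shows the estimands when the LATE is 0.4 in the groups with a small rise and 0.01 elsewhere.

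**Table 1: Weights on the groups' LATEs**

| | Large rise | Small rise | Fall | Value |
|---|---|---|---|---|
| LATE of all switchers | 0.833 | 0.083 | 0.083 | 0.0425 |
| Two-way fixed effects | 0.870 | −0.043 | 0.174 | −0.0070 |
| Estimated control groups | 0.917 | −0.061 | 0.144 | −0.0137 |
| Balanced Wald | 0.522 | 0.072 | 0.406 | 0.0382 |

*Notes.* All entries are population values.

## 6 Conclusion

When treatment rates are estimated in many small groups, the selection of stable control groups cannot be repaired by adjusting standard errors. Robust inference at the parametric rate requires treatment rates that move in opposite directions. When such movements are detectable, the balanced Wald estimator delivers a convex combination of LATEs, and a test based on it has the highest local power among valid tests.

These results have limits. The envelope is derived for a binary treatment and a bounded outcome, near models with group-level shocks. I give no positive result for the changes-in-changes estimand. I have also not studied the finite-sample behavior of the efficient test.

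## Main proofs

I use three lemmas. I also use twice the fact that a finite convex function on a Euclidean space attains its minimum if it tends to $+\infty$ along every ray from the origin.

**Lemma 1.** *Let $p\in[0,1]^2$, and let $(F_{dt})$ be four distributions on $[0,1]$ with means in $[\theta_0,1-\theta_0]$. For any $|\theta|\le\theta_0$, there is a type satisfying Assumption 1 that has treatment rates $p$, outcome distribution $F_{dt}$ given $D=d$ in period $t$, and $\Delta=\theta$ if $\pi\neq0$.*

*Proof.* Let $V$ be uniform and $v_t=1-p_t$. In period $t$, draw $Y$ from $F_{D(t)t}$ and set both potential outcomes equal to $Y$. For period-1 switchers, replace the unobserved potential outcome by 0, or by 1, with some probability and independently of $Y$. Its mean can thereby take any value in $[0,1]$, and the observed variables are unchanged. □

**Lemma 2.** *Under Assumption 5, there is $L<\infty$ with the following property. For every linear map $C'$ close enough to $q\mapsto E(C(q))$ and every $y\in\mathbb R^k$, some $r\in\mathcal Q_m$ satisfies $C'(r)=y$ and $\|r\|\le L|y|$.*

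*Proof.* Choose $q_0,\dots,q_k\in\mathcal Q_m$ such that the $E(C(q_j))$ form a simplex with zero in its interior. For $C'$ close enough, the simplex formed by the $C'(q_j)$ contains a fixed ball around zero. Rescaling convex combinations of the $q_j$ gives the result. □

**Lemma 3.** *Suppose that Assumption 4 holds. Let $w(p)$ be bounded, with $w\pi\ge0$, $w=0$ when $\pi=0$, and $E(wx)=0$. Then there are balanced polynomials $q_j\in\bigcup_m\mathcal Q_m$ such that $E[(\pi q_j-w)^2]\to0$.*

*Proof.* Let $\mu$ be the design. The function $w/\pi$ is a nonnegative element of $L^2(\pi^2d\mu)$. It is therefore a limit in that space of nonnegative continuous functions, and hence of nonnegative Bernstein polynomials $q_j'$. Then $E(\pi q_j'x)\to0$. By point 2 of Theorem 2.3, whose proof does not use this lemma, Assumption 5 holds for some $m_0$. Lemma 2 gives $r_j\in\mathcal Q_{m_0}$ such that $q_j=q_j'+r_j$ is balanced and $\|r_j\|\to0$. □

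### Theorem 2.1

Let $\mathbb T=\{0\le p_0\le p_1\le1\}$, and let $\Pi$ be the space of polynomials in $p$ of total degree at most $2m$. I first show that for any finite measure $\nu$ with support $\mathbb T$, there is a continuous $b>0$ on $\mathbb T$ such that
$$\int Qb\,d\nu=\int Q\,d\mu\quad\text{for all }Q\in\Pi. \tag{4}$$
The function $Q\mapsto\int\exp(Q)\,d\nu-\int Q\,d\mu$ is convex and smooth on $\Pi$. Consider the ray through some $Q\ne0$. If $Q$ is positive somewhere on $\mathbb T$, the first term grows exponentially along it. Otherwise $\int Q\,d\mu<0$, by nondegeneracy. In both cases the function tends to $+\infty$. It thus has a minimizer $Q^*$, and the first-order condition is (4) with $b=\exp(Q^*)$.

**Proof of 1**

Take for $\nu$ the Lebesgue measure on $\mathbb T$. Then $b\,d\nu$ is a probability measure concentrated on $\{\pi>0\}$. By the Richter–Tchakaloff theorem (Bayer and Teichmann, 2006), the integrals of finitely many integrable functions can be matched by a finitely supported positive measure, with atoms in any given set of full measure. Hence there are $\eta\in(0,1]$ and a design $\mu'$ on $\{\pi\ge\eta\}$ that agrees with $\mu$ on $\Pi$.

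For $|u|<1$, let $\phi_u(y)=1+u(2y-1)$. This is a density on $[0,1]$ with mean $1/2+u/6$. Let $c=\eta/4$. In both models below, $Y(0)=Y(1)$ for units that do not switch.

In the first model, $p\sim\mu$. In both periods, all potential outcomes are uniform, except that switchers' $Y(1)$ has density $\phi_c$. Then $\tau=0$, and $\Delta=c/6$ when $\pi\neq0$.

In the second model, $p\sim\mu'$. In period 1, the outcome has density $\phi_{2c}$ for units treated at both dates, and is uniform for units never treated. Switchers' $Y(1)$ has density $\phi_{c-2cp_0/\pi}$, and their $Y(0)$ has density $\phi_{2c(1-p_0)/\pi}$. All subscripts lie in $[-1/2,1/2]$. Since
$$(1-p_1)+\pi\,\phi_{2c(1-p_0)/\pi}=(1-p_0)\,\phi_{2c},$$
$Y(D(0))$ has density $\phi_{2c}$ given either value of $D(0)$. Let the period-0 potential outcomes be distributed as those of period 1, transformed by the cdf of $\phi_{2c}$. Then $\tau=c/3$ and $\Delta=(c-2c/\pi)/6\le-c/6$.

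In both models, $Y$ is uniform and independent of $D$ in period 0. In period 1, the density of $(Y,D)$ is $1-p_1$ at $D=0$. At $D=1$, it is
$$p_0+\pi\phi_c=p_0\,\phi_{2c}+\pi\,\phi_{c-2cp_0/\pi}.$$
The likelihood of a group's sample given $p$ is therefore the same in the two models, and it belongs to $\Pi$. Its integrals under $\mu$ and $\mu'$ coincide.

**Proof of 2**

The measure $\nu=\pi\,d\mu$ has support $\mathbb T$. Let $b$ satisfy (4), and let $r=c(1-\pi b)$, with $c>0$ small enough that $c$, $|r|$ and $cb$ are at most $1/4$. By (4), $\int Qr\,d\mu=0$ for all $Q\in\Pi$.

Draw $p\sim\mu$ and a shock $\xi\in\{-1/4,1/4\}$ with $E(\xi\mid p)=\pm r(p)$, the sign depending on the model. Let $Y$ be binary and independent of $D$ within each cell, with mean $1/2$ in period 0 and $1/2+\xi$ in period 1. By Lemma 1, we can set $\Delta=\mp cb(p)$ when $\pi\ne0$. By (1), $E(\tau\mid p)=\pm c$, so Assumption 2 holds.

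Since $\xi^2$ is constant, the likelihood given $(p,\xi)$ has the form $Q_1(p)+\xi Q_2(p)$, with $Q_1,Q_2\in\Pi$. Its mean is $\int Q_1\,d\mu$ in both models. The result follows with $\theta=c\min b$. □

### Theorem 2.2

By (1), (2) and Assumption 2, for every polynomial $q$ of degree at most $m-2$ in each variable,
$$E(A(q))=\delta'E(C(q))+E(\pi^2q\Delta). \tag{5}$$
The first term is zero when $q$ is balanced, and $E(B(q))=E(\pi^2q)$. □

### Theorem 2.3

Let $\mathcal K_m=\{E(\pi qx):q\in\mathcal Q_m\}$. These sets are convex cones that increase with $m$, and Assumption 5 says that $\mathcal K_m=\mathbb R^k$.

**Proof of 1.** Take $q=1+r$, where $r\in\mathcal Q_m$ satisfies $E(\pi rx)=-E(\pi x)$. Assumption 5 implies that $P(\pi\neq0)>0$, so $E(\pi^2q)>0$.

**Proof of 2.** Suppose that $\bigcup_m\mathcal K_m\ne\mathbb R^k$. This convex cone then lies in a half-space, so some $\beta\ne0$ satisfies $E(\pi x'\beta\,q)\ge0$ for all nonnegative polynomials $q$. By Bernstein approximation, the same holds for the continuous function $q=(-\pi x'\beta)_+$. This contradicts Assumption 4. Under that assumption, some $\mathcal K_m$ therefore contains the basis vectors and their opposites, and so equals $\mathbb R^k$.

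If Assumption 4 fails, $\pi x'\beta\ge0$ almost surely for some $\beta\ne0$. For a balanced $q$, the polynomial $\pi x'\beta\,q$ is almost surely nonnegative and has mean zero. By nondegeneracy it is the zero polynomial, so $q=0$.

**Proof of 3.** Let $q\ne0$ be balanced. For $\beta\in[-1,1]^k$, the polynomial $q(1+\pi x'\beta)$ belongs to $\mathcal Q_{m+k}$. Hence $\mathcal K_{m+k}$ contains $E(\pi^2q\,xx')\beta$. The matrix $E(\pi^2q\,xx')$ is positive definite by nondegeneracy, so this cone contains a neighborhood of zero.

**Proof of 4.** As $l$ is odd, the Chebyshev polynomial of degree $l$ can be written $T_l(u)=u\,U(u^2)$, with $U$ of degree $(l-1)/2$. Let $q=U(\pi)^2\in\mathcal Q_m$. If $\pi\ge0$, then $\pi q=T_l(\sqrt\pi)^2\le1$. If $\pi<0$, then $\pi q=-\sinh^2(l\operatorname{arsinh}\sqrt{|\pi|})$. Therefore
$$E(\pi q)\le1-\eta\sinh^2(l\operatorname{arsinh}\sqrt\epsilon)<0.$$
Symmetrically, $q=U(-\pi)^2$ gives $E(\pi q)>0$. □

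### Theorem 3.1

Fix $\eta>0$ and let $s=E(\operatorname{sgn}\pi)$. Let $N=\{-\eta<\pi<0\}$ if $s\ge0$, and $N=\{0<\pi<\eta\}$ otherwise. The function $w=\operatorname{sgn}(\pi)-s1_N/P(N)$ satisfies the conditions of Lemma 3, and $E\big|w\pi-|\pi|\big|\le\eta$. Hence there is a balanced $q$ with $E\big|\pi^2q-|\pi|\big|\le2\eta$. For $\eta$ small, $E(\pi^2q)>0$. By Theorem 2.2 and $|\Delta|\le1$,
$$|W(q)-\Delta^*|=\frac{\big|E[(\pi^2q-|\pi|)(\Delta-W(q))]\big|}{E|\pi|}\le\frac{4\eta}{E|\pi|}.\qquad\square$$

### Theorem 4.1

Let $G$ be the square matrix with rows $(E(B(q_j)),E(C(q_j))')$. Its last $k$ columns have rank $k$, and $\omega'G=(E(B(q)),0)$. Moreover $E(B(q))>0$, because $E(\pi q_jx)\ne0$ implies $E(\pi^2q_j)>0$. Hence $G$ is invertible, and the first row of $G^{-1}$ is $\omega'/E(B(q))$. The population equations thus have a unique solution $(W(q),\gamma)$. The law of large numbers and the central limit theorem give
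$$\sqrt J(\widehat W-W(q))=\frac{\sqrt J\,\big(\bar A(q)-W(q)\bar B(q)-\gamma'\bar C(q)\big)}{E(B(q))}+o_P(1),$$
and the limit distribution follows. The clustered variance estimator is a function of sample moments that is continuous at their limits, so it is consistent. □

### Theorem 4.2

Expectations without a subscript are under $P^*$. Let $\theta_0>0$ be such that the means of all densities in $\mathcal F$ lie in $[\theta_0,1-\theta_0]$. Let $e(p,f)=\rho-x'\delta$, so that $E(e\mid p)=0$ and $E(e^2\mid p)=\Omega(p)$.

Let $O$ be the sample of one group. Let $\ell_{p,f}$ be its density given $(p,f)$, with respect to the product $\Lambda$ of $2m$ copies of $\lambda\otimes$ counting measure. Its density under $P^*$ is $\ell=E(\ell_{p,f})$, which is bounded. It is also bounded away from zero, because every configuration of treatments has positive probability under a nondegenerate design.

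Let $\mathbb H\subset L^2(P^*)$ be the Hilbert space of mean-zero functions of $O$ that are invariant to permutations of the units within each period. By (2), $\psi_q\in\mathbb H$ and
$$\|\psi_q\|^2\ge E(\pi^2q^2\Omega)>0\quad\text{for }q\ne0. \tag{6}$$
The maximum that defines $I_m$ is thus attained, by compactness.

Local alternatives exist. Reweight the law of $(p,f)$ by $1+hJ^{-1/2}\pi e/\Omega$, and set $\Delta=h/\sqrt J$ using Lemma 1. The conditional mean of $e$ given $p$ becomes $\pi h/\sqrt J$, so Assumption 2 holds with the same $\delta$.

**Proof of 1**

*Step 1: the alternative.* Let $a\in\mathbb H$ be the limit of $a_J$, and let $\delta_J$ be the trend under $P_J$. We have $E_{P_J}(x\rho)=E_{P_J}(xx')\delta_J+O(J^{-1/2})$. Both expectations are means of bounded functions of $O$, so they converge to their values under $P^*$. As $E(xx')$ is nonsingular, $\delta_J\to\delta$. By (5),
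$$\langle\psi_q,a_J\rangle=\sqrt J\,E_{P_J}(\psi_q)=(\delta_J-\delta)'\sqrt J\,E_{P_J}(C(q))+h\,E_{P_J}(B(q)).$$
If $q$ is balanced under $P^*$, then $\sqrt J\,E_{P_J}(C(q))$ is bounded. Therefore
$$\langle\psi_q,a\rangle=h\,E(B(q))\quad\text{for every balanced }q. \tag{7}$$

*Step 2: paths in the null.* Choose the following:

- a bounded $s_1(p)$ with $E(s_1)=0$;
- a bounded $s_2(p,f)$ with $E(s_2\mid p)=0$ and $E(s_2e\mid p)=x'\beta$ for some $\beta\in\mathbb R^k$;
- finitely many numbers $c_l\ge0$, and points $(p^l,f^l)\in[0,1]^2\times\mathcal F^4$ at which $\pi\ne0$ and $-\theta_0<e/\pi<0$.

For small $\zeta>0$, use Lemma 1 to define a model as follows. With probability $\zeta c_l$, a group has $(p,f)=(p^l,f^l)$ and $\Delta=(e-\zeta x'\beta)/\pi\in(-\theta_0,0)$. With the remaining probability, $\Delta=0$ and $(p,f)$ has density $(1+\zeta s_1)(1+\zeta s_2)$ with respect to its law under $P^*$.

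In each component of this mixture, the conditional mean of $\tau$ given $p$ is $x'(\delta+\zeta\beta)$. The model therefore belongs to $\mathcal H_0$. Its density for $O$ with respect to $P^*$ is $1+\zeta b+O(\zeta^2)$ uniformly, where
$$b=E(s_1+s_2\mid O)+\sum_lc_l\left(\ell_{p^l,f^l}/\ell-1\right).$$
These scores $b$ form a convex cone $\mathcal T\subset\mathbb H$.

Take $\zeta=J^{-1/2}$, and let $\sigma=\|a-b\|$. Expand to second order the log-likelihood ratio of $P_J$ to this null model, for $J$ groups. It converges in distribution to $\mathcal N(-\sigma^2/2,\sigma^2)$ under the null model, and to $\mathcal N(\sigma^2/2,\sigma^2)$ under $P_J$. By the Neyman–Pearson lemma, the limiting power of a valid test is at most $\Phi(\sigma-z)$. As $b$ is arbitrary,
$$\limsup_JE_{P_J}(\varphi_J)\le\Phi\big(\operatorname{dist}(a,\mathcal T)-z\big). \tag{8}$$

*Step 3: the polar cone.* Let $\psi\in\mathbb H$ satisfy $\langle\psi,b\rangle\le0$ for all $b\in\mathcal T$. I show that $\psi=\psi_q$ for some balanced $q$. Let $H(p,f)=\int\psi\,\ell_{p,f}\,d\Lambda$. This function is bounded and continuous in $f$. For each $f$, it is a polynomial in $p$ of degree at most $m$ in each variable.

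(a) *$H$ is proportional to $e$.* Taking $s_1=E(H\mid p)$ alone gives $E(s_1^2)\le0$, so $E(H\mid p)=0$. Next let $w_0(p)=E(He\mid p)/\Omega(p)$ and $s_2=H-w_0e$. This choice is admissible with $\beta=0$, and it gives $E(s_2^2)=E(Hs_2)\le0$. Hence $H=w_0e$ almost surely. By continuity in $f$ and point 3 of Assumption 6, for almost every $p$,
$$H(p,f)=w_0(p)\,e(p,f)\quad\text{for all }f\in\mathcal F^4. \tag{9}$$
Finally, $s_2=e\,x'\beta/\Omega$ gives $E(w_0x)'\beta\le0$ for all $\beta$. Therefore $E(w_0x)=0$.

(b) *The factor is a polynomial.* Let $\mu_{dt}$ be the mean of $f_{dt}$. Then
$$e=p_1\mu_{11}+(1-p_1)\mu_{01}-p_0\mu_{10}-(1-p_0)\mu_{00}-x'\delta.$$
Subtract (9) at two values of $f$ that have the same period-0 means, and whose period-1 means both differ by the same nonzero constant. This shows that $w_0$ is almost surely equal to a polynomial $w$. By nondegeneracy, $H=we$ on all of $[0,1]^2\times\mathcal F^4$.

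Changing only $\mu_{11}$ now shows that $p_1w$ has degree at most $m$ in $p_1$. Changing only $\mu_{10}$ shows that $p_0w$ has degree at most $m$ in $p_0$. So $w$ has degree at most $m-1$ in each variable.

(c) *The factor has the sign of $\pi$.* Fix any $p\in[0,1]^2$ with $\pi\ne0$. As $f$ varies, $\rho$ takes every value in $(-R,R)$, and this interval contains $x'\delta$. Hence $-\theta_0<e/\pi<0$ for some $f$. The score $\ell_{p,f}/\ell-1$ belongs to $\mathcal T$, so $we=H(p,f)\le0$. It follows that $w\pi\ge0$.

By continuity, $w$ vanishes on the diagonal $p_0=p_1$, so it is divisible by $\pi$. Thus $w=\pi q$ with $q\in\mathcal Q_m$, and $q$ is balanced by (a).

(d) *$H$ determines $\psi$.* Let $\chi=\psi-\psi_q$. For bounded functions $u_0,u_1$ of $(y,d)$, consider
$$\int\chi\,\prod_iu_0(Y_{0i},D_{0i})\prod_ju_1(Y_{1j},D_{1j})\,d\Lambda.$$
By (2) and $H=\pi qe$, this integral is zero when $u_t(y,d)=p_t^d(1-p_t)^{1-d}f_{dt}(y)$ with $f\in\mathcal F^4$. By homogeneity and $M>1$, it is zero whenever $u_0$ and $u_1$ are uniformly close to 1. It is polynomial along lines, so it is zero for all bounded $u_0,u_1$. Because $\chi$ is symmetric within each period, polarization shows that $\chi$ is orthogonal to every product of $2m$ bounded functions, one for each unit. Hence $\chi=0$.

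*Step 4: conclusion.* Let $\psi$ be the residual from projecting $a$ on the closure of $\mathcal T$. Since $\mathcal T$ is a convex cone, $\langle\psi,b\rangle\le0$ on $\mathcal T$ and $\|\psi\|^2=\langle\psi,a\rangle$. By Step 3, $\psi=\psi_q$ for a balanced $q$. By (7) and the definition of $I_m$,
$$\|\psi\|^2=h\,E(B(q))\le h\sqrt{I_m}\,\|\psi\|.$$
Thus $\operatorname{dist}(a,\mathcal T)=\|\psi\|\le h\sqrt{I_m}$, and (8) gives the result.

**Proof of 2**

*Size.* Let $P\in\mathcal H_0$ have trend $\delta$, and define $\psi_q$ with this $\delta$. By (5), $E_P(\psi_q)\le0$ for every $q\in\mathcal Q_m$, balanced or not. Let $\mathbb G(q)=\sqrt n\,(\bar\psi_q-E_P\psi_q)$. For $\|q\|\le1$, $|\psi_q|$ is bounded by a constant that depends only on $m$. Hence $E_P\|\mathbb G\|^2$ is bounded uniformly in $P$ and $J$.

Condition on the pilot, and let $s$ be the standard deviation of $\psi_{\tilde q}$. If the test rejects, (3) holds at $\gamma=\delta$ for some $q$, so
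$$\mathbb G(\tilde q)+\kappa\|\mathbb G\|>z\,\bar\sigma(\tilde q,\delta)+\sqrt\kappa.$$
By Chebyshev's inequality, $\kappa\|\mathbb G\|=O_P(\kappa)$ and $\bar\sigma(\tilde q,\delta)\ge s-O_P(n^{-1/4})$, uniformly in $P$ and in the pilot. Outside an event of uniformly vanishing probability, rejection therefore implies
$$\mathbb G(\tilde q)>zs+\sqrt\kappa/2.$$
If $s\le\kappa$, this has probability at most $4\kappa$, by Chebyshev's inequality. If $s>\kappa$, it has probability at most $\alpha+O(1/(\kappa\sqrt n))$, by the Berry–Esseen theorem for bounded variables. The test is thus valid.

*Power.* Now let $\delta$ be the trend of $P^*$. Under $P_J$, averages of bounded statistics differ from their means under $P^*$ by $O_P(J^{-1/4})$ in the pilot, and by $O_P(J^{-1/2})$ in the main sample. Since $E(A)=\delta'E(C)$ and the map $E(C)$ has rank $k$, we get $\tilde\delta\to_P\delta$. By (6), $\tilde B(q)/\tilde\sigma(q,\tilde\delta)$ then converges in probability to $E(B(q))/\|\psi_q\|$, uniformly on the unit sphere.

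Let $q^*$ be a unit-norm polynomial that attains $I_m$. By Lemma 2, with probability tending to one there is $r\in\mathcal Q_m$ with $\tilde C(q^*+r)=0$ and $\|r\|=o_P(1)$. Once normalized, $q^*+r$ is feasible in step 2 of the test. A maximizer therefore exists with probability tending to one, and
$$\frac{E(B(\tilde q))}{\|\psi_{\tilde q}\|}\ge\sqrt{I_m}-o_P(1). \tag{10}$$
Here and below, expectations treat $\tilde q$ as fixed. As $\tilde C(\tilde q)=0$, both $E(C(\tilde q))$ and $\bar C(\tilde q)$ are $O_P(J^{-1/4})=o_P(\kappa)$.

For $\gamma\in[-1,1]^k$, let $u=(\gamma-\delta)/|\gamma-\delta|$, with $u=0$ if $\gamma=\delta$. Apply Lemma 2 to $\bar C$. With probability tending to one, there is for every $\gamma$ a polynomial $q_\gamma\in\mathcal Q_m$ with $\|q_\gamma-\tilde q\|\le\kappa$ and $\bar C(q_\gamma)=-\kappa u/(2L)$. The linear form $q\mapsto\sqrt n\,\bar\psi_q$ has norm $O_P(1)$. Hence, uniformly in $\gamma$,
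$$\sqrt n\,\big(\bar A(q_\gamma)-\gamma'\bar C(q_\gamma)\big)\ge\sqrt n\,\bar\psi_{\tilde q}-O_P(\kappa)+\frac{\kappa\sqrt n}{2L}\,|\gamma-\delta|.$$
By Minkowski's inequality, $\bar\sigma(\tilde q,\gamma)\le\bar\sigma(\tilde q,\delta)+K|\gamma-\delta|$ for a constant $K$. Since $\kappa\sqrt n\to\infty$, the test rejects whenever
$$\sqrt n\,\bar\psi_{\tilde q}>z\|\psi_{\tilde q}\|+o_P(1).$$

By Lemma 2, $\tilde q$ is within $o_P(1)$ of a polynomial that is balanced under $P^*$. By (7), the mean of $\sqrt n\,\bar\psi_{\tilde q}$ given the pilot is then $hE(B(\tilde q))+o_P(1)$. Its variance is $\|\psi_{\tilde q}\|^2+o(1)$, which is bounded away from zero. The Berry–Esseen theorem and (10) give
$$\liminf_JE_{P_J}(\varphi_J^*)\ge\Phi(h\sqrt{I_m}-z).$$
Point 1 gives the reverse inequality.

**Proof of 3**

If Assumption 4 fails, point 2 of Theorem 2.3 gives $I_m=0$, and the bound equals $\alpha$. If it holds, points 1 and 2 of that theorem show that Assumption 5 holds and $I_m>0$ for all large $m$. □

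### Theorem 4.3

The objective is convex and continuously differentiable in $\beta$. By Assumption 4, it tends to $+\infty$ along every ray, so it has a minimizer $\beta^*$. Let
$$w^*=\operatorname{sgn}(\pi)\,\big(|\pi|-\operatorname{sgn}(\pi)x'\beta^*\big)_+/\Omega.$$
The first-order condition is $E(w^*x)=0$. It implies that $E(w^*\pi)=E(w^{*2}\Omega)=I_\infty$.

Let $q$ be balanced and $w=\pi q$. By the Cauchy–Schwarz inequality and (6),
$$E(B(q))=E\left[|w|\big(|\pi|-\operatorname{sgn}(\pi)x'\beta^*\big)\right]\le E\big(|w|\,|w^*|\,\Omega\big)\le\sqrt{I_\infty}\,\|\psi_q\|.$$
Hence $I_m\le I_\infty$. In particular $I_\infty>0$, by Theorem 2.3.

Now fix a nonzero balanced $q$ and let $m\to\infty$. Given $\Gamma$, $\psi_q$ is a two-sample U-statistic with a fixed bounded kernel and mean $\pi qe$. Its conditional variance is therefore $O(1/m)$, and $E(\psi_q^2)\to E(\pi^2q^2\Omega)$. It follows that
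$$\liminf_mI_m\ge\frac{E(\pi^2q)^2}{E(\pi^2q^2\Omega)}.$$
By Lemma 3, $\pi q$ can be taken arbitrarily close to $w^*$ in $L^2$. The right-hand side then tends to $I_\infty$. □
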